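# Reinforcement Learning for SBM Graphon Games Below the Square-Root Population Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Graphon Game with Re-Sampling (GGR-S) of Huo et al. (2023), $K$ finite populations interact through a random network that is redrawn at every step. The known algorithm learns the mean-field equilibrium policy from one trajectory up to an error $O(n^{-1/2})$, where $n$ is the size of the smallest population. Under the same assumptions, we reduce this error to $O(n^{-1})$ by regressing locally on the neighbor impacts that agents observe. We also prove that learners who ignore these impacts cannot beat $n^{-1/2}$. We then determine the minimax error after $T$ steps, up to logarithmic factors in $n$. With $d$ states and populations of equal size, it is $n^{-1/2}T^{-1/(d+2)}+n^{-1}$. For most choices of comparable sizes, it is
$$n^{-1/2}\,T^{-1/(d+2)}+n^{-(K+1)/2}(\log T)^{-(K-1)/2}+n^{-K}.$$
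The difference is caused by approximate common multiples of the population sizes.

## 1 Introduction

**Motivating Example.** A health agency follows a few age groups in one town through an epidemic. Each day, the residents report their health, their precautions, and how many of their contacts were healthy or ill. The agency wants to predict how a much larger population will behave. Contact rates in a small town fluctuate, and the risk of infection need not be linear in them, so long-run averages from the town are biased. *How much can one finite population reveal about the equilibrium of an infinite one?*

Mean-Field Games (Huang et al., 2006; Lasry and Lions, 2007) describe the infinite population. Many Reinforcement Learning algorithms for them avoid the question, because their samples come from a simulator or are generated at a mean field maintained by the learner (Zaman et al., 2023; Zhou et al., 2024; Akbas et al., 2026). Yardim et al. (2023) work with an actual trajectory of $n$ agents. They combine Policy Mirror Ascent (PMA) with temporal difference learning and obtain policy error $\epsilon+O(n^{-1/2})$ in $\tilde O(\epsilon^{-2})$ steps. Huo et al. (2023) prove this guarantee for several populations connected by a re-sampled Stochastic Block Model (SBM). Their main theorem is the result we improve.

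A square-root population term also appears in the networked algorithm of Benjamin and Abate (2023) and in the offline guarantees of Makkar et al. (2026). Aydın and Başar (2026) study contraction conditions for multi-population games at the level of the infinite system. For smooth dynamics, mean-field approximations of expected values are known to be $O(1/n)$-accurate (Gast et al., 2018). That argument uses a second-order expansion, which is unavailable for Lipschitz dynamics. To our knowledge, $n^{-1/2}$ has remained the best error bound for learning the equilibrium in this setting.

Our starting point is that the impact felt by an agent fluctuates over a region of width $n^{-1/2}$, and this region contains the mean-field value. We therefore estimate the dynamics from just those transitions whose impact was very close to that value. Local averaging and the corresponding two-point lower bounds are classical (Stone, 1980). Here, however, the point of interest is an unknown fixed point, the SBM is unknown, and the impacts are uncontrolled and lie in a discrete set.

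This paper makes three contributions. I. *A Smaller Population Error*: under the hypotheses of Huo et al. (2023), our algorithm has error $\epsilon+O(1/n)$ after $\tilde O(1+(\epsilon\sqrt n)^{-(d+2)})$ steps. It goes below $1/n$ when the population sizes permit (Theorem 3.7). II. *Lower Bounds*: the earlier error $n^{-1/2}$ is unavoidable without the neighbor impacts (Theorem 3.8), and our running time is essentially optimal with them (Theorem 3.9). III. *Minimax Rates*: these bounds give the rates in the abstract, including the limiting error $n^{-K}$ for most population sizes (Corollary 3.10).

## 2 Multi-Population Mean-Field Game

This section recalls the limiting game and the hypotheses of Huo et al. (2023).

**Notations.** The state space is $\mathcal S=\{1,\dots,d\}$ with $d\ge2$, and the action space $\mathcal A$ is finite. We write $e_s$ for a coordinate vector and $\mathcal Z=\{z\in\mathbb R_+^d:\|z\|_1\le1\}$. The population sizes are $n=N_1\le\dots\le N_K$, with total $N$. For ensembles $\mu=(\mu^k)_k\in\Delta(\mathcal S)^K$ and policy profiles $\pi=(\pi^k)_k$, set
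$$\|\mu-\mu'\|_1=\max_k\|\mu^k-\mu'^k\|_1,\qquad \|\pi-\pi'\|_1=\max_{k,s}\|\pi^k(s)-\pi'^k(s)\|_1 .$$

### 2.1 The Limiting Game

The game has a transition kernel $P(\cdot|s,a,z)$ and a reward $R(s,a,z)\in[0,1]$, where $z\in\mathcal Z$. It also has a discount factor $\gamma\in(0,1)$, a strongly concave regularizer $h\ge0$ on $\Delta(\mathcal A)$, and a symmetric SBM $(p_{ki})\in(0,1]^{K\times K}$. The aggregated impact on population $k$ is
$$z^k(\mu)=\frac1K\sum_ip_{ki}\mu^i. \tag{1}$$
The population update is
$$\Gamma_{pop}(\mu,\pi)^k=\sum_{s,a}\mu^k(s)\pi^k(a|s)P(\cdot|s,a,z^k(\mu)).$$
The value functions of $\pi^k$ at a frozen ensemble $\mu$ solve
$$q^k(s,a)=R(s,a,z^k(\mu))+\gamma\langle P(\cdot|s,a,z^k(\mu)),V^k\rangle,\qquad V^k(s)=\langle\pi^k(s),q^k(s,\cdot)\rangle+h(\pi^k(s)). \tag{2}$$
They take values in $[0,Q_{\max}]$, where $Q_{\max}=(1+\max h)/(1-\gamma)$.

**Definition 2.1 (Nash Equilibrium).** A pair $(\pi^*,\mu^*)$ is an equilibrium if $\mu^*=\Gamma_{pop}(\mu^*,\pi^*)$ and each $\pi^{*,k}$ maximizes $V^k$ at $\mu^*$.

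### 2.2 Solution with Complete Information

**Assumption 1 (Lipschitz Transition and Reward).** For all states, actions and $z,z'\in\mathcal Z$,
$$\|P(\cdot|s,a,z)-P(\cdot|s',a',z')\|_1\le p_\mu\|z-z'\|_1+p_s1_{s\ne s'}+p_a1_{a\ne a'} .$$
The reward satisfies the same inequality with constants $r_\mu,r_s,r_a$.

We state this on all of $\mathcal Z$ because it is applied to empirical impacts, both here and in the proofs of Huo et al. (2023).

**Assumption 2 (Population Contraction).** $L:=p_s/2+p_a+p_\mu<1$.

Then $\Gamma_{pop}(\cdot,\pi)$ is an $L$-contraction. Let $\mu_\pi$ be its fixed point, and let $q_\pi^k$ solve (2) at $\mu_\pi$. Put $L_h=r_a+\gamma r_sp_a/(2-\gamma p_s)$ and $\mathcal U=\{u\in\Delta(\mathcal A):h(u)\ge\max h-L_h\}$. The PMA operators are
$$\Gamma_\eta^{pma}(q,\pi^k)(s)=\arg\max_{u\in\mathcal U}\Big\{\langle u,q(s,\cdot)\rangle+h(u)-\tfrac1{2\eta}\|u-\pi^k(s)\|_2^2\Big\},\qquad \Gamma_\eta(\pi)^k=\Gamma_\eta^{pma}(q_\pi^k,\pi^k).$$
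The fixed points of $\Gamma_\eta$ are the equilibrium profiles (Yardim et al., 2023, Lemma 3.6; Huo et al., 2023, Appendix A). As in both papers, we suppose throughout that $\Gamma_\eta$ has a Lipschitz constant $L_\eta<1$. In particular, $\pi^*$ is unique.

### 2.3 Assumptions for Sample-Based Learning

Fix $\zeta>0$, and call a policy or profile *non-degenerate* if all its action probabilities are at least $\zeta$.

**Assumption 3 (Non-Degeneracy).** The initial profile $\pi_0$ is non-degenerate. If $0\le q\le Q_{\max}$, then $\Gamma_\eta^{pma}(q,\cdot)$ preserves non-degeneracy.

**Assumption 4 (Reachability).** Consider the fully connected $N$-agent system, in which the impact is (1) evaluated at the empirical ensemble. There are $T_{mix}$ and $\delta>0$ such that, under any non-degenerate profile and from any initial states, each agent occupies each state at time $T_{mix}$ with probability at least $\delta$.

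## 3 Learning Graphon Game with Re-Sampling

We first describe the finite system and show that its impacts explore a neighborhood of their limit. We then give the algorithm and the lower bounds.

### 3.1 GGR-S Model

**Definition 3.1 (GGR-S; Huo et al., 2023).** At each time $t$, a new simple graph is drawn. Distinct agents $(k,l)$ and $(i,j)$ are joined independently with probability $p_{ki}$. Agent $(k,l)$ receives the neighbor impact
$$\tilde z_t^{k,l}=\frac1K\sum_i\frac1{N_i}\sum_{j:\,(i,j)\sim(k,l)}e_{s_t^{i,j}}.$$
Independently of the other agents, it draws an action $a_t^{k,l}$ from its population's policy, earns $R(s_t^{k,l},a_t^{k,l},\tilde z_t^{k,l})$, and moves according to $P(\cdot|s_t^{k,l},a_t^{k,l},\tilde z_t^{k,l})$.

The learner sees the agents' states, actions, rewards and neighbor impacts along one trajectory, and it controls only their policies. It does not see the edges and does not know $P$, $R$ or the SBM. Neighbor impacts are also observable in the model of Huo et al. (2023), but their value updates do not use them.

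### 3.2 Dynamics of GGR-S

**Notations.** Let $\mathcal F_t$ be the full history up to and including the states at time $t$. Let $\mathcal G_t$ also include the graph and actions at time $t$. The empirical ensemble is $\tilde\mu_t$, and $\bar\mu_t=\mathbb E[\tilde\mu_t|\mathcal G_{t-1}]$.

Choose $p_0>0$ such that every $p_{ki}$ belongs to $[p_0,1-p_0]\cup\{1\}$. Positive constants $c,C$ may change from line to line. They depend only on $K,d,|\mathcal A|,\gamma,h,\eta,L_\eta,p_0$ and the constants in Assumptions 1–4. Like Huo et al. (2023), we assume that $n$ exceeds such a constant.

**Lemma 3.2 (Tracking).** If a non-degenerate profile $\pi$ is played from time $t_0$, then for $t>t_0$,
$$\mathbb E\big[\|\bar\mu_t-\mu_\pi\|_1\,\big|\,\mathcal F_{t_0}\big]\le\mathbb E\big[\|\tilde\mu_t-\mu_\pi\|_1\,\big|\,\mathcal F_{t_0}\big]\le2L^{t-t_0}+Cn^{-1/2}.$$
Moreover, $\mu_\pi^k(s)\ge\delta/2$ for all $k,s$.

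*Proof:* Appendix A.1.

Bounds of this kind are the basis of the earlier analyses. To work below the scale $n^{-1/2}$, we must know how finely the sums $\sum_iu_i/N_i$, with integer $u_i$, fill the line.

**Definition 3.3 (Lattice Cost).** For $\epsilon>0$, let
$$D(\epsilon)=\max_{n/2\le\xi\le1/\epsilon}\Big(\sum_{i=1}^K\frac{\operatorname{dist}(\xi,N_i\mathbb Z)^2}{N_i}\Big)^{-1}\in[0,\infty],$$
with $D(\epsilon)=0$ if the range of $\xi$ is empty.

Thus $D$ is nonincreasing, and it is large when the sizes have an approximate common multiple below $1/\epsilon$. For equal sizes, $D(1/n)=\infty$.

**Definition 3.4 (Admissible Accuracy).** Let $c_*>0$ be a sufficiently small constant. An accuracy $\epsilon\le n^{-1/2}$ is *admissible with cost* $\Theta$ in either of the following cases:

- (a) $\epsilon\ge1/n$, and $\Theta=1$;
- (b) all $p_{ki}<1$, $D(\epsilon)\le c_*n$, and $\Theta=1+D(\epsilon)$.

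**Proposition 3.5 (Exploration by Fluctuations).** Fix $\kappa\ge1$, on which the constants may also depend. Let $\pi$ be non-degenerate, let $\epsilon$ be admissible, and let the ensemble $\mu$ satisfy $\|\mu-\mu_\pi\|_1\le\kappa/\sqrt n$. On the event $\|\bar\mu_t-\mu_\pi\|_1\le\kappa/\sqrt n$, every agent satisfies
$$\mathbb P\big(\|\tilde z_t^{k,l}-z^k(\mu)\|_\infty\le(d+1)\epsilon\ \big|\ \mathcal G_{t-1}\big)\ge e^{-C\Theta}(\epsilon\sqrt n)^d.$$

*Proof:* Appendix A.3.

### 3.3 Sample-Based Learning with Finite Agents

Time averages of $\tilde\mu_t$ can be biased at order $n^{-1/2}$, so they do not locate $\mu_\pi$ accurately enough. The algorithm instead learns the model near $\mu_\pi$ and solves the fixed-point equation of the learned model.

**Algorithm 1 (PMA with Local Evaluation).** The inputs are $\pi_0$, $\epsilon$ and integers $M,B,\tau,J$. For $m=0,\dots,M-1$, put $\pi=\pi_m$ and do the following.

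1. *Roll-out.* Continue the trajectory under $\pi$ for $B$ blocks of $\tau$ steps. Let $t_b$ be the last step of block $b$. Keep every agent's record $(s,a,\tilde z,r,s')$ at the times $t_b$.
2. *Block model.* For each $k$, regress $w_b^k=N_k^{-1}\sum_l\tilde z_{t_b}^{k,l}(1)$ on the $K$ covariates $K^{-1}(1-1_{i=k}/N_k)\,\tilde\mu_{t_b}^i(1)$, by least squares without intercept. For $i\le k$, let $\hat p_{ki}=\hat p_{ik}$ be the $i$-th coefficient, clipped to $[0,1]$. Let $x^k(\mu)$ be $K^{-1}\sum_i\hat p_{ki}\mu^i$, rounded down to the grid $\epsilon\mathbb Z^d$.
3. *Local model.* A record *matches* $(k,s,a,x)$ if it comes from population $k$, has state $s$ and action $a$, and satisfies $\|\tilde z-x\|_\infty\le(d+3)\epsilon$. Let $\hat P^k(\cdot|s,a,x)$ and $\hat R^k(s,a,x)$ be the averages of $e_{s'}$ and $r$ over the first $J$ matching records. If there are fewer than $J$, use the uniform distribution and $0$.
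4. *Population.* Among the balls centered at one of the $\tilde\mu_{t_b}$, find a smallest one containing more than half of these $B$ points. Starting from its center $\hat\mu_0$, iterate $M$ times
$$\hat\mu_{j+1}^k=\sum_{s,a}\hat\mu_j^k(s)\pi^k(a|s)\hat P^k(\cdot|s,a,x^k(\hat\mu_j)).$$
5. *Policy.* Compute $\hat q^k$ from (2), using $\hat P^k$ and $\hat R^k$ at $x^k(\hat\mu_M)$. Set $\pi_{m+1}^k=\Gamma_\eta^{pma}(\hat q^k,\pi^k)$.

Return $\pi_M$.

Only Step 1 interacts with the agents. The local model need only be computed at the grid points visited in Steps 4 and 5. We use the parameters
$$M=\tau=\lceil C'\log N\rceil,\qquad J=\lceil C'\epsilon^{-2}\log N\rceil,\qquad B=\big\lceil e^{C''\Theta}(\epsilon\sqrt n)^{-(d+2)}\log N\big\rceil, \tag{3}$$
where first $C'$ and then $C''$ are chosen sufficiently large.

**Proposition 3.6 (Local Policy Evaluation).** Let $\epsilon$ be admissible and $\pi$ non-degenerate. Conditionally on the history before the roll-out, with probability at least $1-\epsilon$,
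$$\max_k\|\hat q^k-q_\pi^k\|_\infty\le C\epsilon .$$

*Proof:* Appendix B.2.

**Theorem 3.7 (Learning Below the Square-Root Barrier).** Suppose that Assumptions 1–4 hold, $L_\eta<1$ and $n\ge C$. Let $\epsilon$ be admissible with cost $\Theta$. From any initial states, Algorithm 1 with parameters (3) satisfies
$$\mathbb E\|\pi_M-\pi^*\|_1\le C\epsilon$$
and uses at most $e^{C\Theta}(\epsilon\sqrt n)^{-(d+2)}\log^3N$ time steps.

In particular, for every SBM, all population sizes with $n\ge C$, and every $\epsilon>0$, the error
$$\mathbb E\|\pi_M-\pi^*\|_1\le\epsilon+O\Big(\frac1{\min_iN_i}\Big)$$
is attained in $O\big((1+(\epsilon\sqrt n)^{-(d+2)})\log^3N\big)$ steps.

*Proof:* Appendix B.3.

The bound of Huo et al. (2023) reaches its limiting error $n^{-1/2}$ after $O(n\log^2n)$ steps. Theorem 3.7 reaches that error after $O(\log^3N)$ steps, because it pools the records of all agents rather than one agent per population. The next section shows that pooling alone cannot go further.

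### 3.4 Lower Bounds and Minimax Rates

Appendix C.1 constructs, for any $K$, $d$ and $\gamma$, a family of two-action games that satisfy the hypotheses of Theorem 3.7 with common constants. Let $\mathcal C$ be the class of all games that satisfy the hypotheses with these constants and have every $p_{ki}\in[1/4,3/4]$.

Call a learner *impact-blind* if it sees all states, actions and rewards, but neither the graphs nor the neighbor impacts. The algorithm of Huo et al. (2023) is of this type.

**Theorem 3.8 (Neighbor Impacts Are Necessary).** Let $N_1=\dots=N_K=n$. Every impact-blind learner has expected policy error at least $cn^{-1/2}$ on some game in $\mathcal C$, even with an infinite trajectory.

*Proof:* Appendix C.2.

For general learners, let $\mathcal E(T)=\inf\sup\mathbb E\|\hat\pi-\pi^*\|_1$. The infimum is over learners using at most $T$ steps, and the supremum is over games in $\mathcal C$ and initial states.

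**Theorem 3.9 (General Lower Bound).** For any population sizes with $n\ge C$ and any $\epsilon\in(0,1]$, we have $\mathcal E(T)\ge c\epsilon$ whenever
$$T\le c\,e^{cD(\epsilon)}(\epsilon\sqrt N)^{-(d+2)}.$$
If $D(\epsilon)>64N$, then $\mathcal E(T)\ge c\epsilon$ for every $T$. Both bounds remain true for learners who know the SBM and see every edge.

*Proof:* Appendix C.3.

When $N=O(n)$, this matches case (b) of Theorem 3.7, apart from the factor $\log^3N$ and the values of the constants, including the one in the exponent. Estimating $D$ gives explicit rates.

**Corollary 3.10 (Minimax Rates).**

(i) If all sizes equal $n$ and $T\ge C\log^3n$, then
$$c\Big(\frac{T^{-1/(d+2)}}{\sqrt n}+\frac1n\Big)\le\mathcal E(T)\le C\Big(\frac{(T/\log^3n)^{-1/(d+2)}}{\sqrt n}+\frac1n\Big).$$

(ii) Let $K\ge2$, let $\nu$ be large, and put
$$\mathcal R(T)=\nu^{-1/2}T^{-1/(d+2)}+\nu^{-(K+1)/2}(\log T)^{-(K-1)/2}+\nu^{-K}.$$
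For every size vector in $[\nu,2\nu]^K$, we have $\mathcal E(T)\ge c\mathcal R(T)$. For all but an $O(1/\log\nu)$ fraction of these vectors, we also have $\mathcal E(T)\le(\log\nu)^C\mathcal R(T)$. Both statements hold simultaneously for all $T\ge C\log^3\nu$.

*Proof:* Appendix C.4.

## 4 Discussion

The error $n^{-1/2}$ in GGR-S learning comes from averaging over the neighbor impact. Once the learner conditions on the impact, the remaining obstacle is the spacing of the values it takes. Populations of different sizes usually make that spacing much finer.

Our guarantees concern the distance to the mean-field equilibrium. How well that equilibrium performs in the finite game is a separate question, studied by Yardim et al. (2024). We have kept the contraction hypotheses and have not optimized the dependence of the constants on $d$ and $K$. It remains open to close the gap between Theorems 3.7 and 3.9 when $N/n$ is large, and to treat general graphons and decentralized learners.

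# Supplementary Materials

## A Analysis of GGR-S Dynamics

### A.1 Proof for Lemma 3.2

Given $\mathcal F_t$, each coordinate of $\tilde z_t^{k,l}$ has variance at most $1/n$. Its mean is within $1/n$ of the corresponding coordinate of $z^k(\tilde\mu_t)$. Given the graph as well, the next states are independent, so each coordinate of $\tilde\mu_{t+1}^k$ has conditional variance at most $1/n$. Assumption 1 and a sum over coordinates and populations give
$$\mathbb E\big[\|\tilde\mu_{t+1}-\Gamma_{pop}(\tilde\mu_t,\pi)\|_1\,\big|\,\mathcal F_t\big]\le Cn^{-1/2}.$$
Consequently,
$$\mathbb E\big[\|\tilde\mu_{t+1}-\mu_\pi\|_1\,\big|\,\mathcal F_t\big]\le L\|\tilde\mu_t-\mu_\pi\|_1+Cn^{-1/2}.$$
Iteration proves the bound for $\tilde\mu_t$, and Jensen's inequality proves it for $\bar\mu_t$.

The same recursion holds in the fully connected system. Start that system within $d/n$ of $\mu_\pi$. At time $T_{mix}$, its expected ensemble is within $Cn^{-1/2}$ of $\mu_\pi$ and has all entries at least $\delta$. Thus $\mu_\pi^k(s)\ge\delta-Cn^{-1/2}\ge\delta/2$. ∎

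### A.2 Local Limit and Lattice Estimates

By Assumption 1, any two transition laws $P(\cdot|s,a,z)$ are at $\ell_1$ distance at most $2p_\mu+p_s+p_a\le2L$. This overlap forces the agents' moves to be random in every direction.

**Lemma A.1 (Variance from Overlap).** Let $P_1,\dots,P_m$ be laws on $\mathcal S$ at pairwise $\ell_1$ distance at most $2L$, and let $\bar P$ be their average. For every $f:\mathcal S\to\mathbb C$,
$$\frac1m\sum_j\operatorname{Var}_{P_j}f\ge\frac{1-L}3\operatorname{Var}_{\bar P}f.$$

*Proof.* Let $f_j$ and $v_j$ be the mean and variance under $P_j$, and let $\bar v$ be the average of the $v_j$. Integrate
$$|f_j-f_{j'}|^2\le2|f(s)-f_j|^2+2|f(s)-f_{j'}|^2$$
against $\min(P_j,P_{j'})$, which has mass at least $1-L$. This gives $(1-L)|f_j-f_{j'}|^2\le2(v_j+v_{j'})$. Hence
$$\operatorname{Var}_{\bar P}f=\bar v+\frac1{2m^2}\sum_{j,j'}|f_j-f_{j'}|^2\le\bar v+\frac{2\bar v}{1-L}.\qquad∎$$

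**Lemma A.2 (Point Probabilities).** In Lemma A.1, suppose that $\bar P(s)\ge\delta/8$ for all $s$ and that $m\ge C$. Let $Y=\sum_j\omega_je_{s_j}$, where the $s_j\sim P_j$ and $\omega_j\sim\mathrm{Bernoulli}(p)$ are all independent. Let $r\ge1$ and $y\in\mathbb Z^d$ satisfy $\|y-\mathbb EY\|_\infty\le r\sqrt m$.

(i) If $p\in[p_0,1-p_0]$ and $r\le c\sqrt m$, then $\mathbb P(Y=y)\ge e^{-Cr^2}m^{-d/2}$.

(ii) If $p=1$, $\sum_sy_s=m$ and $m\ge m_0(r)$, then $\mathbb P(Y=y)\ge c(r)m^{-(d-1)/2}$.

*Proof.* (i) Let $M_s=\#\{j:s_j=s\}$. Since $\sum_s\operatorname{Var}M_s\le m$, with probability at least $3/4$ every $M_s$ is within $2\sqrt m$ of its mean. On this event, $M_s\ge\delta m/16$ and $|y_s-pM_s|\le3r\sqrt m$. In particular, $0\le y_s\le M_s$ if $c$ is small.

Given the states, the $Y_s$ are independent $\mathrm{Bin}(M_s,p)$ variables. Stirling's formula and the inequality $\mathrm{KL}\le\chi^2$ give
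$$\mathbb P(\mathrm{Bin}(M_s,p)=y_s)\ge\frac c{\sqrt{M_s}}\exp\Big(-\frac{(y_s-pM_s)^2}{M_sp(1-p)}\Big).$$
Multiplying over $s$ proves (i).

(ii) Let $Y'$ consist of the first $d-1$ coordinates of $Y$, and write its covariance as $m\Sigma$. Extend $\theta\in\mathbb R^{d-1}$ by $\theta_d=0$. For every $f$,
$$\operatorname{Var}_{\bar P}f\ge(\delta/8)^2\sum_{s<d}|f(s)-f(d)|^2.$$
Lemma A.1 with $f(s)=\theta_s$ gives $\Sigma\succeq cI$, and clearly $\Sigma\preceq I$. With $f(s)=e^{\mathrm i\theta_s}$, it gives
$$|\mathbb Ee^{\mathrm i\langle\theta,Y'\rangle}|^2=\prod_j(1-\operatorname{Var}_{P_j}f)\le e^{-cm\|\theta\|_2^2}\qquad\text{for }\theta\in[-\pi,\pi]^{d-1}.$$

The summands are bounded. By Taylor expansion, the characteristic function of $(Y'-\mathbb EY')/\sqrt m$ therefore equals $e^{-v^\top\Sigma v/2}(1+O(\|v\|_2^3/\sqrt m))$ for $\|v\|_2\le m^{1/8}$. The preceding display controls the rest of the Fourier inversion integral. Thus
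$$m^{(d-1)/2}\,\mathbb P(Y=y)=\varphi_\Sigma\big((y'-\mathbb EY')/\sqrt m\big)+O(m^{-1/2}),$$
where $y'=(y_s)_{s<d}$ and $\varphi_\Sigma$ is the $\mathcal N(0,\Sigma)$ density. This density is bounded below on $[-r,r]^{d-1}$, uniformly over $cI\preceq\Sigma\preceq I$. ∎

We next use the transference theorem of Banaszczyk (1993). For a full-rank lattice in a $K$-dimensional Euclidean space, it says that the covering radius times the length of a shortest nonzero dual vector is at most $K/2$.

**Lemma A.3 (Joint Rounding).** Suppose that $\Theta=1+D(\epsilon)$ is finite. For every $x\in\mathbb R^K$, there is $u\in\mathbb Z^K$ such that
$$|u_i-x_i|\le\frac K2\sqrt{\Theta N_i}\quad\text{for all }i,\qquad\Big|\frac1K\sum_i\frac{u_i-x_i}{N_i}\Big|\le\frac\epsilon2 .$$

*Proof.* Give $\mathbb R^K$ the Euclidean norm
$$\|v\|^2=\sum_i\frac{v_i^2}{\Theta N_i}+\frac1{\epsilon^2}\Big(\sum_i\frac{v_i}{N_i}\Big)^2 .$$
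The dual of a norm $\|Av\|_2$ is $\|a\|_*=\min\{\|w\|_2:A^\top w=a\}$. Here this gives
$$\|a\|_*^2=\min_{\xi\in\mathbb R}\Big\{\Theta\sum_i\frac{(a_iN_i-\xi)^2}{N_i}+\epsilon^2\xi^2\Big\}.$$
Let $a\in\mathbb Z^K\setminus\{0\}$, and consider three ranges of $\xi$.

- If $|\xi|>1/\epsilon$, the second term exceeds $1$.
- If $n/2\le|\xi|\le1/\epsilon$, the first term is at least $\Theta/D(\epsilon)\ge1$.
- If $|\xi|<n/2$, an index with $a_i\ne0$ contributes at least $N_i/4\ge1$.

Hence $\|a\|_*\ge1$, and the covering radius of $\mathbb Z^K$ is at most $K/2$. Any $u$ with $\|u-x\|\le K/2$ has the required properties. ∎

### A.3 Proof for Proposition 3.5

Condition on $\mathcal G_{t-1}$. Let $Y^i\in\mathbb Z^d$ count, by state, the neighbors of $(k,l)$ in population $i$. Then
$$\tilde z_t^{k,l}=\frac1K\sum_i\frac{Y^i}{N_i}.$$
The $Y^i$ are independent. Each has the form in Lemma A.2, with $m_i=N_i-1_{i=k}$ summands. The lower bound on $\bar P$ holds because $\bar\mu_t^i(s)\ge\delta/2-\kappa/\sqrt n\ge\delta/4$.

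*Step 1: one configuration near the target.* Define
$$x^i=N_ip_{ki}\bar\mu_t^i+1_{i=1}\,KN_1\big(z^k(\mu)-z^k(\bar\mu_t)\big).$$
These vectors satisfy
$$\frac1K\sum_i\frac{x^i}{N_i}=z^k(\mu),\qquad\sum_sx^i(s)=N_ip_{ki},\qquad\|x^i-\mathbb EY^i\|_\infty\le C\sqrt{N_i}.$$
In case (a), round $x^i$ to an integer vector $y^i$ with $\|y^i-x^i\|_\infty\le d$. When $p_{ki}=1$, adjust the last coordinate so that $\sum_sy^i(s)=m_i$; this is possible within the same bound. In case (b), obtain $y^i$ by applying Lemma A.3 to $(x^i(s))_i$ for each $s$. In both cases,
$$\|y^i-\mathbb EY^i\|_\infty\le C\sqrt{\Theta N_i},\qquad\Big\|\frac1K\sum_i\frac{y^i}{N_i}-z^k(\mu)\Big\|_\infty\le d\epsilon. \tag{4}$$

*Step 2: a minorizing law.* Let $d_i=d$ if $p_{ki}<1$, and $d_i=d-1$ otherwise. Let the first $d_i$ coordinates of $U^i$ be independent and uniform on $\{0,\dots,\lfloor\sqrt{N_i}\rfloor\}$. If $d_i=d-1$, choose the last coordinate so that the coordinates sum to zero. Take the $U^i$ independent, and let $(V^i)_i$ be an independent copy.

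Every atom of $y^i+U^i-V^i$ has mass at most $N_i^{-d_i/2}$ and lies within $C\sqrt{\Theta N_i}$ of $\mathbb EY^i$. Lemma A.2 applies to each atom with $r=C\sqrt\Theta$. Indeed, $r\le c\sqrt{m_i}$ when $c_*$ is small and $n$ is large, and part (ii) is needed only in case (a), where $r$ is a constant. Therefore
$$\operatorname{Law}\big((Y^i)_i\big)\ge e^{-C\Theta}\operatorname{Law}\big((y^i+U^i-V^i)_i\big). \tag{5}$$

*Step 3: a collision.* The vectors $\bar U=K^{-1}\sum_iU^i/N_i$ and $\bar V=K^{-1}\sum_iV^i/N_i$ are independent and identically distributed in $[-d/\sqrt n,d/\sqrt n]^d$. Since $\epsilon\sqrt n\le1$, this cube splits into at most $(3d/(\epsilon\sqrt n))^d$ cells of side at most $\epsilon$. By Cauchy–Schwarz, $\bar U$ and $\bar V$ fall in the same cell with probability at least $(\epsilon\sqrt n/(3d))^d$. Together with (4) and (5), this proves the proposition. ∎

## B Learning GGR-S

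Fix one iteration and condition on the history before it. Let $\mathcal H_b$ be the history at the end of block $b$.

Every admissible $\epsilon$ is at least $N^{-K}$. In case (b), this is because $D(\epsilon)<\infty$ forces $1/\epsilon<\operatorname{lcm}(N_1,\dots,N_K)$. We can therefore choose the constants in (3) so that $L^M,L_\eta^M\le\epsilon$ and
$$B\ge\frac{C\log N}{\epsilon^2n}\ge C\log N, \tag{6}$$
with $C$ as large as needed.

By Lemma 3.2 and Markov's inequality, there is a constant $C_1\ge1$ such that each of the events
$$E_b=\{\|\bar\mu_{t_b}-\mu_\pi\|_1\le C_1/\sqrt n\},\qquad E_b'=\{\|\tilde\mu_{t_b}-\mu_\pi\|_1\le C_1/\sqrt n\}$$
has probability at least $3/4$ given $\mathcal H_{b-1}$. On $E_b$, all entries of $\bar\mu_{t_b}$ are at least $\delta/4$.

We also use the following Chernoff bound. If $X_b\in[0,1]$ is adapted and $\mathbb E[X_b|\mathcal H_{b-1}]\ge\beta$, then
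$$\mathbb P\Big(\sum_{b\le B}X_b\le B\beta/2\Big)\le e^{-B\beta/8}. \tag{7}$$
It follows from $\mathbb E[e^{-X_b}|\mathcal H_{b-1}]\le e^{-(1-1/e)\beta}$ and Markov's inequality.

### B.1 Estimating the Block Model

**Lemma B.1.** With probability at least $1-\epsilon/3$, $\max_{k,i}|\hat p_{ki}-p_{ki}|\le\epsilon$.

*Proof.* Put $\phi_b=(\sqrt{N_i}\,\tilde\mu_{t_b}^i(1))_i$ and $G=\sum_b\phi_b\phi_b^\top$. Note that $\|\phi_b\|_2^2\le N$. We first bound $G$ from below by a small-ball argument, in the manner of Simchowitz et al. (2018).

Fix a unit vector $v$. Given $\mathcal G_{t_b-1}$, the variable $X=\langle v,\phi_b\rangle$ is a sum of independent terms, with fourth central moment at most $C$. On $E_b$, its variance is at least $c$, by Lemma A.1 applied to the indicator of state $1$. Hence $\mathbb EX^4\le C(\mathbb EX^2)^2$, whatever the mean of $X$. The Paley–Zygmund inequality now gives $\mathbb P(X^2\ge c\mid\mathcal H_{b-1})\ge c$.

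By (7), $v^\top Gv\ge cB$ except with probability $e^{-cB}$. The map $v\mapsto\sqrt{v^\top Gv}$ is $\sqrt{BN}$-Lipschitz. A union bound over a $(c/\sqrt N)$-net of the sphere therefore gives
$$G\succeq cBI\qquad\text{except with probability }(CN)^{K/2}e^{-cB}\le\epsilon/6. \tag{8}$$

Now fix $k$. We can write
$$w_b^k=\langle\theta,\phi_b\rangle+\xi_b,\qquad\theta_i=\frac{p_{ki}(1-1_{i=k}/N_k)}{K\sqrt{N_i}} .$$
Given $\mathcal F_{t_b}$, the noise $\xi_b$ is a weighted sum of independent centered edge indicators. At most $N_kN_i$ edges join populations $k$ and $i$, and each has weight at most $2/(KN_kN_i)$. By Hoeffding's lemma, $\xi_b$ is conditionally sub-Gaussian with variance proxy $\sigma^2=1/(N_kn)$.

We apply Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $\phi_b$, conditionally $\sigma$-sub-Gaussian $\xi_b$ and fixed $V\succ0$, it states that with probability at least $1-\alpha$,
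$$\Big\|\sum_b\xi_b\phi_b\Big\|_{(V+G)^{-1}}^2\le2\sigma^2\log\frac{\det(V+G)^{1/2}}{\alpha\det(V)^{1/2}} .$$
Take $V=BI$ and $\alpha=\epsilon/(6K)$. The right side is then at most $C\sigma^2\log N$. On (8) we have $G\succeq c(V+G)$, so the least squares estimate satisfies
$$\|\hat\theta-\theta\|_2^2\le\frac{C\log N}{BN_kn}.$$
Step 2 uses this regression only for $i\le k$, where $N_i\le N_k$. For those indices,
$$|\hat p_{ki}-p_{ki}|^2\le CN_i\|\hat\theta-\theta\|_2^2\le\frac{C\log N}{Bn}\le\epsilon^2$$
by (6). A union bound over $k$ and the symmetry of the SBM finish the proof. ∎

### B.2 Proof for Proposition 3.6

Set
$$C_2=d+p_\mu d(d+5),\qquad\kappa=\max\Big\{3C_1,\frac{C_2}{1-L}\Big\},\qquad\mathcal B=\{\mu:\|\mu-\mu_\pi\|_1\le\kappa/\sqrt n\}.$$
We use Proposition 3.5 with this $\kappa$, which does not depend on $c_*$ or on $B$.

*Step 1: initialization.* By the Azuma–Hoeffding inequality, more than half of the events $E_b'$ occur, except with probability $e^{-B/8}$. In that case, the ball chosen in Step 4 of the algorithm has radius at most $2C_1/\sqrt n$. It also contains a point within $C_1/\sqrt n$ of $\mu_\pi$. Hence $\hat\mu_0\in\mathcal B$. This is the standard metric median argument; see Hsu and Sabato (2016).

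*Step 2: enough matching records.* Call $(k,x)$ *relevant* if $x\in\epsilon\mathbb Z^d\cap[0,1]^d$ and $\|x-z^k(\mu)\|_\infty\le2\epsilon$ for some $\mu\in\mathcal B$. The set of relevant pairs is deterministic and has at most $K(2N^K)^d$ elements.

Fix a relevant pair and $(s,a)$. Let $X_b$ be the fraction of population $k$ whose record at $t_b$ matches $(k,s,a,x)$. Because the graph has no loops, an agent's own state and action are independent of its neighbor impact, given $\mathcal G_{t_b-1}$. Applying Proposition 3.5 on $E_b$ gives
$$\mathbb E[X_b|\mathcal H_{b-1}]\ge\beta:=\frac34\cdot\frac{\delta\zeta}4\,e^{-C\Theta}(\epsilon\sqrt n)^d .$$
For large $C''$ in (3), we have $nB\beta/2\ge J$, and $B\beta$ is an arbitrarily large multiple of $\log N$. By (7) and a union bound, every relevant pair has at least $J$ matching records for every $(s,a)$, except with probability $\epsilon/6$.

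*Step 3: accuracy of the local model.* Order the records by time and then by agent, and reveal their next states one at a time. Whether a record is among the first $J$ matches is known before its next state is revealed. The selected terms $e_{s'}-P(\cdot|s,a,\tilde z)$ are thus bounded martingale differences, and there are at most $J$ of them. Their sum exceeds $J\epsilon$ in sup norm with probability at most $2de^{-J\epsilon^2/2}$. A union bound over all relevant $(k,x)$ and all $(s,a)$ costs at most $\epsilon/6$.

The events of Steps 1–3 and Lemma B.1 hold together with probability at least $1-\epsilon$. We work on their intersection.

For any $\mu\in\mathcal B$, Lemma B.1 gives $\|x^k(\mu)-z^k(\mu)\|_\infty\le2\epsilon$. So $(k,x^k(\mu))$ is relevant, and each matching impact is within $d(d+5)\epsilon$ of $z^k(\mu)$ in $\ell_1$. By Assumption 1, simultaneously for all $\mu\in\mathcal B$ and all $k,s,a$,
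$$\|\hat P^k(\cdot|s,a,x^k(\mu))-P(\cdot|s,a,z^k(\mu))\|_1\le C_2\epsilon,\qquad|\hat R^k(s,a,x^k(\mu))-R(s,a,z^k(\mu))|\le C\epsilon. \tag{9}$$

*Step 4: the fixed point.* If $\hat\mu_j\in\mathcal B$, then (9) gives
$$\|\hat\mu_{j+1}-\mu_\pi\|_1\le L\|\hat\mu_j-\mu_\pi\|_1+C_2\epsilon\le\frac{L\kappa+C_2}{\sqrt n}\le\frac\kappa{\sqrt n}.$$
All iterates therefore stay in $\mathcal B$, and
$$\|\hat\mu_M-\mu_\pi\|_1\le2L^M+\frac{C_2\epsilon}{1-L}\le C\epsilon .$$
By (9) and Assumption 1, the kernel and reward that define $\hat q^k$ are within $C\epsilon$ of those that define $q_\pi^k$. Subtracting the two versions of (2) yields
$$\|\hat q^k-q_\pi^k\|_\infty\le C\epsilon(1+\gamma Q_{\max})+\gamma\|\hat q^k-q_\pi^k\|_\infty ,$$
which proves the proposition. ∎

### B.3 Proof for Theorem 3.7

On every outcome, $\hat q^k$ solves (2) for a stochastic kernel and rewards in $[0,1]$. Hence $0\le\hat q^k\le Q_{\max}$, and every $\pi_m$ is non-degenerate by Assumption 3.

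The PMA objective is $(1/\eta)$-strongly concave in $\ell_2$, so
$$\|\Gamma_\eta^{pma}(q,\pi^k)-\Gamma_\eta^{pma}(q',\pi^k)\|_1\le\eta|\mathcal A|\,\|q-q'\|_\infty .$$
Policy distances are at most $2$. Proposition 3.6 therefore gives $\mathbb E\|\pi_{m+1}-\Gamma_\eta(\pi_m)\|_1\le C\epsilon$. We conclude with the contraction argument of Yardim et al. (2023):
$$\mathbb E\|\pi_{m+1}-\pi^*\|_1\le L_\eta\,\mathbb E\|\pi_m-\pi^*\|_1+C\epsilon .$$
Thus $\mathbb E\|\pi_M-\pi^*\|_1\le2L_\eta^M+C\epsilon/(1-L_\eta)\le C\epsilon$. The number of steps is $MB\tau$.

For the last assertion, use case (a) with accuracy $\max\{1/n,\min\{\epsilon/C,n^{-1/2}\}\}$. ∎

## C Lower Bounds and Minimax Rates

### C.1 A Family of Hard Games

Let $\mathcal A=\{0,1\}$, $R(s,a,z)=1_{s=1}$ and $\eta=1$. Let $h(u)=\rho\,u(0)u(1)$ for any fixed $\rho\ge32$, and let $\pi_0$ be uniform. Fix a sufficiently small constant $\lambda\le1/(10d)$.

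For $p\in[1/4,1/2]$ and a function $g:\mathcal Z\to[0,\lambda]$ that is $\lambda$-Lipschitz in $\ell_1$, define the game $\mathsf G(p,g)$ by
$$p_{ki}\equiv p,\qquad P(\cdot|s,a,z)=\tfrac1d\mathbf 1+1_{\{s=2,\,a=1\}}\,g(z)(e_1-e_2).$$

**Lemma C.1.** These games satisfy Assumptions 1–4 with common constants, and $L_\eta\le1/2$. With $z^0=(p/d)\mathbf 1$,
$$c\,g(z^0)\le\|\pi^*-\pi_0\|_1\le C\,g(z^0).$$

*Proof.* Take $p_\mu=p_s=p_a=2\lambda$, $r_s=r_a=1$ and $r_\mu=0$. Then $L=5\lambda\le1/4$ and $L_h\in[1,2]$. The set $\mathcal U$ is given by $|u(1)-1/2|\le\sqrt{L_h/\rho}$, and this radius is at most $1/4$. So Assumption 3 holds with $\zeta=1/4$. Assumption 4 holds with $T_{mix}=1$ and $\delta=1/(2d)$.

Fix a population, write $x_s=\pi^k(1|s)$, and evaluate $g$ at $z^k(\mu_\pi)$. Equation (2) gives
$$\alpha_s:=q(s,1)-q(s,0)=1_{s=2}\,\gamma g\Delta,\qquad\Delta:=V(1)-V(2)=\frac{1+h(\pi^k(1))-h(\pi^k(2))}{1+\gamma x_2g}.$$
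The PMA step sends $x_s$ to the projection of $(\alpha_s+\rho+2x_s)/(2\rho+2)$ onto the interval defining $\mathcal U$.

Subtracting fixed-point equations gives $\|\mu_\pi-\mu_{\pi'}\|_1\le\frac{\lambda}{1-L}\|\pi-\pi'\|_1$. Hence $\alpha_s$ is bounded by $C\lambda$ and is $C\lambda$-Lipschitz in $\pi$, with $C$ independent of $\lambda$. It follows that $L_\eta\le1/(\rho+1)+C\lambda\le1/2$ for small $\lambda$.

For small $\lambda$, the point $1/2+\alpha_s/(2\rho)$ lies inside the interval, so the fixed point satisfies $x_s^*=1/2+\alpha_s/(2\rho)$. In particular $x_1^*=1/2$, which gives $1/2\le\Delta\le1+\rho/4$. Thus $\|\pi^*-\pi_0\|_1$ is comparable to $g(z^*)$, where $z^*$ is the equilibrium impact common to all populations.

Finally, stationarity gives $\|z^*-z^0\|_1\le2g(z^*)$. Therefore $|g(z^*)-g(z^0)|\le2\lambda g(z^*)\le g(z^*)/2$. ∎

### C.2 Proof for Theorem 3.8

With equal sizes, $N\tilde z(1)$ is the agent's number of neighbors in state $1$. For integers $0\le j\le N$, put
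$$\psi(j)=\mathbb E\Big|\frac{\mathrm{Bin}(j,1/2)}N-\frac1{4d}\Big|,$$
and interpolate linearly. Then $0\le\psi\le1$, and $\psi$ is $(1/N)$-Lipschitz. We compare $\mathsf G(1/4,g)$ with $\mathsf G(1/2,g')$, where
$$g(z)=\lambda\Big|z(1)-\frac1{4d}\Big|,\qquad g'(z)=\lambda\psi(Nz(1)).$$

Condition on all states and actions at a given step. Only agents in state $2$ are affected by the graph, and only through their edges to agents in state $1$. These edge sets are disjoint for different agents. The next states therefore remain independent after averaging over the graph.

Thinning a $\mathrm{Bin}(j,1/2)$ variable with probability $1/2$ gives a $\mathrm{Bin}(j,1/4)$ variable. So the mean of $g(\tilde z)$ in the first game equals the mean of $g'(\tilde z)$ in the second, for every agent in state $2$. The two games thus have the same joint transition kernel on $\mathcal S^N$. They also have the same rewards, so an impact-blind learner's observations have the same law in both.

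By Lemma C.1, the first game has $\pi^*=\pi_0$. In the second, $\|\pi^*-\pi_0\|_1\ge c\,\psi(N/(2d))$. For independent $X,X'\sim\mathrm{Bin}(j,1/2)$,
$$2N\psi(j)\ge\mathbb E|X-X'|\ge c\sqrt j .$$
The two equilibria are therefore at distance at least $cN^{-1/2}$. Since $N=Kn$, the triangle inequality proves the theorem. ∎

### C.3 Proof for Theorem 3.9

Let $w=\epsilon/(8K)$ and $D=D(\epsilon)$. For a point $x\in I=[1/(4d),1/(2d)]$ to be chosen, compare $\mathsf G(dx,0)$ with $\mathsf G(dx,g)$, where
$$g(z)=\lambda\,(w-\|z-x\mathbf 1\|_\infty)_+ .$$
By Lemma C.1, their equilibria are at distance at least $c\epsilon$.

Start all agents in state $1$, so that the first step has the same law in both games. In the first game, the states at each later time are independent and uniform, whatever the learner does. Let $\beta(x)$ be the largest probability, over agents, that $\|\tilde z-x\mathbf 1\|_\infty\le w$ at such a time. One transition contributes at most $Cg(\tilde z)^2$ to the relative entropy. By the chain rule, the laws of the full observations, including the edges, satisfy
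$$\mathrm{KL}\le CNTw^2\beta(x). \tag{10}$$

*Step 1: a Gaussian upper bound.* In the first game, the neighbor counts $Y^i$ are independent. Each consists of the first $d$ coordinates of a multinomial vector with $m\in\{N_i-1,N_i\}$ trials and probabilities $(x,\dots,x,1-dx)$. We claim that
$$\mathbb P(Y^i=y)\le CN_i^{-d/2}\exp\big(-2c_0\|y-N_ix\mathbf 1\|_2^2/N_i\big) \tag{11}$$
for a constant $c_0>0$.

Let $H$ be the relative entropy of the empirical frequencies with respect to these probabilities. If all $d+1$ counts are at least half their means, Stirling's formula bounds the probability by $Cm^{-d/2}e^{-mH}$. Otherwise $H\ge c$, and the general bound $e^{-mH}$ is at most $Cm^{-d/2}e^{-mH/2}$. Pinsker's inequality gives (11) in both cases.

Define
$$\mathcal L(x)=\Big\{u\in\prod_i\{0,\dots,N_i\}:\Big|\frac1K\sum_i\frac{u_i}{N_i}-x\Big|\le w\Big\},\qquad Q(u,x)=\sum_i\frac{(u_i-N_ix)^2}{N_i},$$
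and put $Z=\prod_i\sqrt{N_i}$. The bound (11) factorizes over states, so
$$\beta(x)\le C\Big(Z^{-1}\sum_{u\in\mathcal L(x)}e^{-2c_0Q(u,x)}\Big)^d . \tag{12}$$

*Step 2: gaps between likely impacts.* We find $I'\subseteq I$ with $|I'|\ge|I|/4$ such that
$$Q(u,x)\ge D/64\qquad\text{for all }x\in I',\ u\in\mathcal L(x). \tag{13}$$
If $D=0$, take $I'=I$. Otherwise, let $\xi$ attain the maximum in Definition 3.3. Write $\xi/N_i=a_i+\theta_i$, where $a_i$ is the nearest integer, with ties rounded up. Then
$$\sum_iN_i\theta_i^2=\frac1D,\qquad A:=\sum_ia_iN_i\ge n .$$
Let $I'=\{x\in I:\operatorname{dist}(Ax,\mathbb Z)\ge1/4\}$. Its measure is at least $|I|/2-1/A\ge|I|/4$.

For $x\in I'$ and $u\in\mathcal L(x)$, consider the identity
$$\xi\sum_i\Big(\frac{u_i}{N_i}-x\Big)=\sum_ia_iu_i-Ax+\sum_i\theta_i(u_i-N_ix).$$
The left side has absolute value at most $\xi Kw\le1/8$, and $\sum_ia_iu_i$ is an integer. Hence $|\sum_i\theta_i(u_i-N_ix)|\ge1/8$. Cauchy–Schwarz gives (13).

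We always have $Q(u,x)\le N$. If $D>64N$, then $\mathcal L(x)$ is therefore empty for $x\in I'$. The two games then have identical observation laws for all time, which proves the second assertion.

*Step 3: choosing $x$.* Put $F(x)=Z^{-1}\sum_{u\in\mathcal L(x)}e^{-c_0Q(u,x)}$. Split $I$ into at most $\sqrt N$ intervals of length at most $N^{-1/2}$, with left endpoints $x_j$. On the $j$-th interval, $Q(u,x)\ge Q(u,x_j)/2-1$. Each $u$ belongs to $\mathcal L(x)$ on a set of $x$ of length at most $2w$. Thus
$$\int_IF(x)\,dx\le\sum_j2we^{c_0}Z^{-1}\sum_{u\in\mathbb Z^K}e^{-c_0Q(u,x_j)/2}\le Cw\sqrt N .$$
Some $x\in I'$ therefore has $F(x)\le Cw\sqrt N$. For this $x$, (10), (12) and (13) give
$$\mathrm{KL}\le CT(\epsilon\sqrt N)^{d+2}e^{-cD}.$$
Under the stated bound on $T$, this is at most $1/2$. By Pinsker's inequality, the two observation laws then have total variation distance at most $1/2$. The two expected errors consequently sum to at least half the distance between the equilibria, which is at least $c\epsilon$. ∎

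### C.4 Proof for Corollary 3.10

Theorem 3.9 with $\epsilon=cN^{-1/2}T^{-1/(d+2)}$ gives the first term of both lower bounds.

*Part (i).* Since $D(1/n)=\infty$, Theorem 3.9 also gives $\mathcal E(T)\ge c/n$. The upper bound is case (a) of Theorem 3.7.

*Lower bound in (ii).* Let $H\ge1$ be an integer. Dirichlet's theorem on simultaneous approximation gives an integer $1\le a\le H^{K-1}$ with $\operatorname{dist}(aN_1/N_i,\mathbb Z)\le1/H$ for all $i\ge2$. Taking $\xi=aN_1$ shows that
$$D(\epsilon)\ge H^2/N\qquad\text{for }\epsilon=\frac1{N_1H^{K-1}}.$$
Choose $H=\lceil C\sqrt{N\min\{\log T,N\}}\rceil$ with $C$ large. If $\log T\le N$, the first condition of Theorem 3.9 holds, because $\epsilon\sqrt N\le1$. Otherwise $D(\epsilon)>64N$. In either case,
$$\mathcal E(T)\ge c\,\nu^{-(K+1)/2}\min\{\log T,\nu\}^{-(K-1)/2}.$$
This is comparable to the sum of the last two terms of $\mathcal R(T)$.

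*Upper bound in (ii).* For each power of two $\Lambda\in[1,\nu]$, put
$$\epsilon_\Lambda=(\log\nu)^{2^K+1}\,\nu^{-(K+1)/2}\Lambda^{-(K-1)/2},\qquad\sigma=\sqrt{2\nu/\Lambda},\qquad X=2/\epsilon_\Lambda .$$
Note that $1\le\sigma\le\nu/4$. We count the size vectors with $D(\epsilon_\Lambda)>\Lambda$.

For such a vector, there is $\xi\in[\nu/2,1/\epsilon_\Lambda]$ within $\sigma$ of a multiple of every $N_i$. These multiples all lie in one of the windows $(j\sigma,(j+3)\sigma]\cap[1,X]$, $j\in\mathbb Z$. Each window contains at most $4\sigma$ integers, and each integer lies in at most three windows.

Let $\operatorname{div}(m)$ be the number of divisors of $m$. We use the classical estimate $\sum_{m\le X}\operatorname{div}(m)^K\le CX(\log X)^{2^K-1}$ for $X\ge2$ (Iwaniec and Kowalski, 2004, Chapter 1). By Hölder's inequality, the number of vectors in question is at most
$$\sum_{\text{windows}}\Big(\sum_{m\in\text{window}}\operatorname{div}(m)\Big)^K\le3(4\sigma)^{K-1}\sum_{m\le X}\operatorname{div}(m)^K\le\frac{C\nu^K}{\log^2\nu}.$$
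There are $O(\log\nu)$ values of $\Lambda$. So all but an $O(1/\log\nu)$ fraction of the size vectors satisfy $D(\epsilon_\Lambda)\le\Lambda$ for every $\Lambda$. Fix such a vector, and put $C_3=2K(d+2)+2$.

If $C\log^3\nu\le T\le\nu^{C_3}$, take
$$\epsilon=\max\big\{\epsilon_1,\ C_4\,\nu^{-1/2}(T/\log^3\nu)^{-1/(d+2)}\big\}$$
with $C_4$ large. The lower bound on $T$ ensures $\epsilon\le n^{-1/2}$, and $D(\epsilon)\le1$. Case (b) of Theorem 3.7 then gives error $C\epsilon$ within $T$ steps. Since $\log T\le C_3\log\nu$, this error is at most $(\log\nu)^C\mathcal R(T)$.

If $T>\nu^{C_3}$, let $\Lambda$ be the largest power of two below $c\min\{\log T,\nu\}$, with $c$ small. Then $\epsilon_\Lambda$ is admissible and is at least $\nu^{-K}$. Theorem 3.7 uses at most
$$C\sqrt T\,\nu^{K(d+2)}\log^3\nu\le T$$
steps. Its error is at most $C\epsilon_\Lambda\le(\log\nu)^C\mathcal R(T)$. ∎
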